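# Asymptotic Optimality and Minimax Regret Rates in Empirical Bayes Estimation with Beta Processes under Censoring

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cumulative hazard rate is to be estimated under integrated squared error from a right censored sample of size $n$ and $m$ past samples, the prior and the censoring distribution being unknown. Suppose the cumulative hazard rate is square integrable and follow-up can reach the times that enter the loss. We construct a procedure that is asymptotically optimal at every beta process prior with continuous mean if infinitely many samples have size at least two. A second procedure is asymptotically optimal at every prior if the sample sizes are unbounded. Both conditions on the sample sizes are necessary. For rates, we take a bounded time interval, a probability of being at risk bounded away from zero, past samples of size at least two, and a precision function between constants $c_0$ and $K$. If $c_0>2$, the minimax regret has exact order $n^{-2}m^{-1}$ for Dirichlet priors and $n^{-2}m^{-2\beta/(2\beta+1)}$ for $\beta$-Hölder precision functions. If $0<c_0\le 2$, the rates in $m$ persist and the exponent of $n$ becomes $-c_0$, up to an arbitrarily small error.

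*Keywords:* Empirical Bayes nonparametric estimation; Censoring; Beta process; Dirichlet process; Minimax regret; Martingale

## 1. INTRODUCTION

Survival data often come as many samples, each too small to determine its own distribution. The empirical Bayes approach of Robbins (1956) treats these distributions as draws from a common prior and competes with a statistician who knows that prior. The excess risk is called the regret, and a procedure is asymptotically optimal if its regret tends to zero.

For distribution functions, the theory was built on the Dirichlet process of Ferguson (1973). When its total mass is known, Korwar and Hollander (1976) obtained regret of order $1/m$ from $m$ past samples. Susarla and Van Ryzin (1978) and Phadia (1980) reached the same order under right censoring. Zehnwirth (1981) proved asymptotic optimality for uncensored data with unknown total mass.

The work closest to ours is Hong, Kim and Jung (2001), who estimate the cumulative hazard rate (chr) under Hjort's (1990) prior $\mathrm{beta}\{c,\alpha\}$. Their Theorem 4.1 asserts that the plug-in Bayes rule is asymptotically optimal when the hyperparameter estimators satisfy certain consistency and moment conditions. It has three limitations. First, it requires $c=ke^{-\alpha}$, so that the prior is still a Dirichlet process, and it requires sample sizes between 2 and a fixed bound. Second, the hyperparameter estimators are assumed rather than constructed. (A companion paper on them is announced there; we have not seen it.) Third, it gives no rate.

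We remove these limitations. Under the integrability and follow-up condition (A1) below, Theorem 4.1 shows that asymptotic optimality at all beta priors with continuous $\alpha$ is possible exactly when $\limsup n_j\ge2$, where $n_j$ are the sample sizes. At all priors it is possible exactly when $\limsup n_j=\infty$. Theorem 5.1 gives upper and lower bounds on the minimax regret, jointly in $m$ and the current sample size $n$, on a bounded interval where $c$ and the probability of being at risk are bounded below and $c$ is bounded above. The bounds match in $m$. They also match in $n$ when the lower bound on $c$ exceeds 2, and up to an arbitrarily small power of $n$ otherwise.

Two observations drive the rates. The function $1/(1+c)$ is the regression function of the indicator that two lifetimes in one sample are tied. Also, if $c$ is perturbed while $c\,d\alpha$ is held fixed, the perturbation is hard to detect even from the past chr's themselves.

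Several tools are borrowed. The shock representation in Section 3 is of the type introduced by Marshall and Olkin (1967); see Dempsey and McCullagh (2014) for its counterpart for Lévy priors. The aggregation rule is the progressive mixture of Catoni (2004) and Yang (2000); see Juditsky, Rigollet and Tsybakov (2008). Our second procedure adapts regression on replicates (Johns, 1957; Krutchkoff, 1967; Ignatiadis et al., 2023), with a consistency argument in the manner of Stone (1977). One counterexample adapts Robbins' binomial example. The lower bound uses Assouad's method (Tsybakov, 2009), which Polyanskiy and Wu (2021) applied to regret in normal and Poisson models.

We recall the facts needed about beta processes. The chr of a distribution $F$ on $(0,\infty]$ is $A(t)=\int_{(0,t]}dF(s)/F[s,\infty]$.

**Definition 1.1.** (Hjort (1990)) *Let $\alpha$ be continuous and nondecreasing on $[0,\infty)$ with $\alpha(0)=0$, and let the precision function $c$ be positive and piecewise continuous. We write $A\sim\mathrm{beta}\{c,\alpha\}$ if $A(t)=\sum_{s_i\le t}x_i$, where $\{(s_i,x_i)\}$ is a Poisson process on $(0,\infty)\times(0,1)$ with intensity*

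$$\nu(ds,dx)=c(s)x^{-1}(1-x)^{c(s)-1}\,dx\,d\alpha(s).\tag{1.1}$$

Then $F(t,\infty]=\prod_{s_i\le t}(1-x_i)$. With $p=1/(1+c)$ we have

$$\int x\,\nu(ds,dx)=d\alpha(s),\qquad \int x^2\,\nu(ds,dx)=p(s)\,d\alpha(s),\tag{1.2}$$

where the integrals are over $x$. If $c=ke^{-\alpha}$, then $F$ is a Dirichlet process with total mass $k$ and mean $1-e^{-\alpha}$. For an independently censored sample, let $N(t)$ be the number of observed failures up to $t$ and $Y(t)$ the number at risk at $t$.

**Theorem 1.1.** (Hjort (1990), Corollary 4.1) *If $A\sim\mathrm{beta}\{c,\alpha\}$, the posterior mean of $A(t)$ is*

$$\widetilde A(t)=\int_0^t\frac{c\,d\alpha+dN}{c+Y}.\tag{1.3}$$

Section 2 states the problem and defines the estimators. Section 3 collects martingale identities and moment bounds. Asymptotic optimality is treated in Section 4 and minimax regret in Section 5. Section 6 contains some remarks.

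## 2. THE EMPIRICAL BAYES PROBLEM AND THE ESTIMATORS

Let $A_1,A_2,\dots$ be iid chr's with prior $Q$. Given $A_j$, the lifetimes $X_{j1},\dots,X_{jn_j}$ are iid with chr $A_j$, where $n_j\ge1$ is nonrandom. The censoring times $C_{ji}$ are iid with distribution $G$ on $[0,\infty]$ and independent of everything else. We observe $Z_{ji}=(T_{ji},\delta_{ji})$, where

$$T_{ji}=X_{ji}\wedge C_{ji},\qquad \delta_{ji}=I(X_{ji}\le C_{ji},\,X_{ji}<\infty).$$

Write $\underline Z_j$ for the $j$th sample and $n=n_{m+1}$. Unless stated otherwise, $N$ and $Y$ refer to $\underline Z_{m+1}$.

Let $w$ be a finite measure on $[0,\infty)$ with $w(0,\infty)>0$, and put $\|f\|^2=\int f^2dw$. Let $\tau$ be the supremum of the support of $w$. If $\tau=\infty$, read $[0,\tau]$ as $[0,\infty)$. The Bayes estimator is $\widetilde A=\mathrm E(A_{m+1}\mid\underline Z_{m+1})$. By orthogonality, the regret of an estimator $\widehat A$ based on $\underline Z_1,\dots,\underline Z_{m+1}$ is

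$$R_m(\widehat A)=\mathrm E\|\widehat A-A_{m+1}\|^2-\mathrm E\|\widetilde A-A_{m+1}\|^2=\mathrm E\|\widehat A-\widetilde A\|^2.\tag{2.1}$$

Asymptotic optimality means that $R_m\to0$. We assume (A1) throughout, and (A2) where stated.

**(A1)** $G[t,\infty]>0$ for $w$-almost all $t$, and $\mathrm E\|A_1\|^2<\infty$.

**(A2)** $Q=\mathrm{beta}\{c,\alpha\}$ as in Definition 1.1.

**Remark 2.1.** Under (A2), the second part of (A1) is equivalent to $\|\alpha\|<\infty$. Condition (iii) of Hong, Kim and Jung (2001, Theorem 4.1) implies this whenever their estimator of $\alpha$ has finite norm. Positivity of $G[t,\infty]$ is used in their Lemma 2.2.

For $u\in[0,1]$ put $b(y,u)=u/\{1+(y-1)u\}$ for $y\ge1$, and $b(0,u)=0$. Note that $0\le yb(y,u)\le1$. Under (A2), formula (1.3) becomes

$$\widetilde A(t)=\alpha(t)+\int_0^tb(Y,p)\,(dN-Y\,d\alpha).\tag{2.2}$$

**The first estimator.** From the past samples of size at least two, form three disjoint blocks of $\ell$ samples each, with $\ell$ as large as possible. (If $\ell=0$, estimate by zero.) For each of these samples put $T_j=T_{j1}$ and

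$$V_j=I(\delta_{j1}=1,\ T_{j1}\le\tau,\ T_{j1}\le T_{j2}),\qquad U_j=V_j\,I(\delta_{j2}=1,\ T_{j2}=T_{j1}).$$

Let $\widehat\alpha$ be the Nelson–Aalen estimator computed from the observations $Z_{j1}$ of block 1. Let $\widetilde\alpha$ be the same estimator for block 2, and put $\widetilde S=e^{-\widetilde\alpha}$. With sums over block 2 and $0/0=0$, define

$$\widetilde q=\frac{\sum U_j\widetilde S(T_j)}{\sum\{V_j-U_j+U_j\widetilde S(T_j)\}},\qquad f_0=\frac{\widetilde q}{\widetilde q+(1-\widetilde q)\widetilde S}.\tag{2.3}$$

This is a candidate for $p$ designed for Dirichlet priors, and it receives weight $\pi_0=1/2$. Further candidates are a fixed list of measurable functions $f_1,f_2,\dots$ from $[0,\infty)$ to $[0,1]$, with weights $\pi_i>0$ summing to $1/2$. The list contains all step functions with rational values and finitely many rational jump points. In Section 5 we add nets of Hölder classes.

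Number the samples of block 3 as $1,\dots,\ell$ and let $L_j(f)=V_j\{U_j-f(T_j)\}^2$. Given a constant $K\in(0,\infty]$, which serves as an upper bound for $c$, set

$$g_j=\frac{\sum_{i\ge0}\pi_ie^{-\frac12\sum_{v\le j}L_v(f_i)}f_i}{\sum_{i\ge0}\pi_ie^{-\frac12\sum_{v\le j}L_v(f_i)}},\qquad \widehat p=\max\Big\{\frac1{1+K},\ \frac1\ell\sum_{j=0}^{\ell-1}g_j\Big\}.\tag{2.4}$$

The choice $K=\infty$ needs no knowledge of $c$. The estimator is

$$\widehat A(t)=\widehat\alpha(t)+\int_0^tb(Y,\widehat p)\,(dN-Y\,d\widehat\alpha).\tag{2.5}$$

**The second estimator.** Let $d=d_m$ be the largest integer such that at least $d$ past samples have size at least $d$, and select $d$ such samples. Fix successively finer Borel partitions $\mathcal P_1,\mathcal P_2,\dots$ of $[0,\infty]\times\{0,1\}$ that generate the Borel sets, with $\mathcal P_d$ having at most $2+\log d$ cells. Let $B_{j,v}$ be the Nelson–Aalen estimator computed from $Z_{j1},\dots,Z_{jv}$.

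For $n\le d$ put $\zeta_j=(Z_{j1},\dots,Z_{jn})$. Let $\mathrm{Av}$ denote the average over those selected $j$ for which $\zeta_j$ and $\zeta_{m+1}$ lie in the same cell of the product partition $\mathcal P_d^{\,n}$, an empty average being zero. Define

$$\check A=B_{m+1,n}+\mathrm{Av}(B_{j,d}-B_{j,n})\quad\text{if }n\le d,\qquad \check A=B_{m+1,n}\quad\text{if }n>d.\tag{2.6}$$

Neither estimator involves $G$. The following lemma is used repeatedly.

**Lemma 2.1.** *If $W$ is binomial$(n,u)$ and $0\le r\le2$, then*

$$\mathrm E\frac1{W\vee1}\le1\wedge\frac2{nu},\qquad \mathrm E\frac1{(1+W)^2}\le\frac2{(nu)^r}.$$

**Proof.** Summing the binomial series gives $\mathrm E(W+1)^{-1}\le(nu)^{-1}$ and $\mathrm E\{(W+1)(W+2)\}^{-1}\le(nu)^{-2}$. Now use $W+1\le2(W\vee1)$, $W+2\le2(W+1)$ and $1\wedge2x^{-2}\le2x^{-r}$. □

## 3. RELATED MARTINGALES AND MOMENT BOUNDS

**Lemma 3.1.** *Let $B$ be the Nelson–Aalen estimator from $n$ iid censored observations with a fixed chr $A$, and put $u(s)=F[s,\infty]G[s,\infty]$. If $A(t)<\infty$ and $\psi$ is nonrandom and measurable with $|\psi|\le1$, then*

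$$\mathrm E\sup_{v\le t}\Big(\int_0^v\psi\,d(B-A)\Big)^2\le8\{1+A(t)\}\int_0^t\psi^2\Big(1\wedge\frac2{nu}\Big)dA.$$

**Proof.** With $N,Y$ referring to this sample,

$$\int_0^v\psi\,d(B-A)=\int_0^v\psi\frac{I(Y>0)}{Y}(dN-Y\,dA)-\int_0^v\psi I(Y=0)\,dA.$$

The process $N-\int Y\,dA$ is a martingale with predictable variation $\int Y(1-\Delta A)\,dA$ (Fleming and Harrington, 1991, Section 2.6). By Doob's inequality, the expected squared supremum of the first term is at most $4\int_0^t\psi^2\,\mathrm E\{I(Y>0)/Y\}\,dA$. By the Cauchy–Schwarz inequality, that of the second is at most $A(t)\int_0^t\psi^2\,\mathrm P(Y=0)\,dA$. Apply Lemma 2.1. □

In the rest of this section (A2) holds and expectations include the prior. Put

$$h(s)=e^{-\alpha(s)}G[s,\infty],\qquad M=N-\int_0^{\cdot}Y\,d\alpha,$$

$$\mu(ds)=I(s\le\tau)\,\mathrm P(T_{j1}\ge s,\,T_{j2}\ge s)\,d\alpha(s).$$

Jensen's inequality gives $\mu(ds)\ge h(s)^2d\alpha(s)$ on $[0,\tau]$. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

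**Theorem 3.1.**

*(a) A single lifetime has marginal chr $\alpha$.*

*(b) If $H(s)$ is a bounded measurable function of $(s,Y(s))$, then*

$$\mathrm E\Big(\int_0^tH\,dM\Big)^2=\mathrm E\sum_{s\le t}(H\Delta N)^2(s)=\mathrm E\int_0^tH^2\,Y\{1+(Y-1)p\}\,d\alpha.$$

*(c) For bounded measurable $f$, $\mathrm E\,V_jf(T_j)=\int f\,d\mu$ and $\mathrm E\,U_jf(T_j)=\int fp\,d\mu$. In particular, $\mu$ has total mass at most one.*

**Proof.** At each point $(s,x)$ of the Poisson process (1.1), let each of the $n$ individuals be hit independently with probability $x$. Let $X_i$ be the first time at which $i$ is hit. Given $A$, the $X_i$ are iid with chr $A$, so this construction realizes the model.

For nonempty $J\subset\{1,\dots,n\}$, let $\Pi_J$ count the times at which exactly the set $J$ is hit. By the marking theorem (Kingman, 1993), the $\Pi_J$ are independent Poisson processes with nonatomic intensities

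$$\lambda_J(ds)=\int x^{|J|}(1-x)^{n-|J|}\nu(ds,dx).$$

By (1.2),

$$\sum_{J\ni i}\lambda_J=d\alpha,\qquad \sum_{J\ni i,i'}\lambda_J=p\,d\alpha\quad(i\ne i').\tag{3.1}$$

The first identity gives (a).

Take the filtration generated by the $\Pi_J$, with the censoring times known at time zero. The indicators $Y_i(s)=I(X_i\wedge C_i\ge s)$ are predictable. With $Y_J=\sum_{i\in J}Y_i$ we have $dN=\sum_JY_J\,d\Pi_J$ and $dM=\sum_JY_J(d\Pi_J-\lambda_J)$. The compensated processes are orthogonal martingales without common jumps. Hence the first two expressions in (b) both equal $\mathrm E\sum_J\int_0^tH^2Y_J^2\,\lambda_J$. By (3.1), $\sum_JY_J^2\lambda_J=\{Y+Y(Y-1)p\}\,d\alpha$, which proves (b).

Finally, applying the construction to the $j$th sample,

$$V_jf(T_j)=\sum_{J\ni1}\int_0^\tau fY_1Y_2\,d\Pi_J,\qquad U_jf(T_j)=\sum_{J\ni1,2}\int_0^\tau fY_1Y_2\,d\Pi_J.$$

Taking expectations and using (3.1) gives (c). □

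The next lemma governs the dependence of the regret on $n$.

**Lemma 3.2.** *Suppose $\tau<\infty$, $h(\tau)\ge\eta>0$ and $0<c_0\le c\le c_1$ on $[0,\tau]$. The following hold with a constant $\kappa$ depending only on $\eta,c_0,c_1$ and $r$.*

*(a) If $0\le r\le2$ and $r<c_0$, then $\mathrm E\{1+Y(\tau)\}^{-2}\le\kappa n^{-r}$.*

*(b) If $G[\tau,\infty]=1$ and $s\le\tau$, then*

$$\mathrm E\{Y(s)^{-2}I(Y(s)\ge1)\}\ge\max\{\eta n^{-2},\ \kappa^{-1}\alpha(s)n^{-c_1}\}.$$

**Proof.** (a) Given $A$, $Y(\tau)$ is binomial with success probability at least $\eta F[\tau,\infty]$. By Lemma 2.1 it suffices to bound $\mathrm E\,F[\tau,\infty]^{-r}$. Since $(1-x)^{-r}-1\le2x(1-x)^{-r}$, Campbell's formula gives

$$\mathrm E\,F[\tau,\infty]^{-r}\le\exp\int_0^\tau\frac{2c}{c-r}\,d\alpha\le\eta^{-2c_0/(c_0-r)}.$$

(b) The first bound follows from $Y\le n$ and $\mathrm P(Y(s)\ge1)\ge\eta$. Since $\alpha(s)\le\log(1/\eta)$, it implies the second when $n=1$.

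For $n\ge2$, consider the event that before time $s$ individual $i$ is not hit, while $\Pi_J$ has a jump for $J=\{1,\dots,n\}\setminus\{i\}$. These $n$ events are disjoint, and each implies $Y(s)=1$. Each has probability $e^{-\alpha(s)}(1-e^{-\lambda})\ge\eta^2\lambda$, where $\lambda=\lambda_J[0,s]\le\alpha(s)$. Moreover,

$$\lambda\ge c_0\,\alpha(s)\int_0^1x^{n-2}(1-x)^{c_1}dx,$$

and the last integral is at least a constant times $n^{-c_1-1}$. □

## 4. ASYMPTOTIC OPTIMALITY

**Theorem 4.1.** (asymptotic optimality) *Assume (A1), and let $\bar n=\limsup_jn_j$.*

*(a) If $\bar n\ge2$, the procedure (2.5) with $K=\infty$ is asymptotically optimal at every prior satisfying (A2).*

*(b) If $\bar n=\infty$, the procedure (2.6) is asymptotically optimal at every prior.*

*(c) Both conditions are necessary, even if $G$ is known. If $\bar n=1$, there are two Dirichlet priors satisfying (A2) such that no procedure is asymptotically optimal at both. If $\bar n<\infty$, the same is true of two priors with independent increments.*

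We first prove two lemmas under (A2).

**Lemma 4.1.** *If $c\le K$ on $[0,\tau]$, then*

$$\mathrm E\|\widehat p-p\|_\mu^2\le\inf_{i\ge0}\Big\{\mathrm E\|f_i-p\|_\mu^2+\frac2\ell\log\frac1{\pi_i}\Big\}.$$

**Proof.** Condition on block 2, and let $W_j$ be the denominator of $g_j$ in (2.4), so that $W_0=1$. The function $x\mapsto\exp\{-V_j(U_j-x)^2/2\}$ is concave on $[0,1]$. Hence $\exp\{-L_j(g_{j-1})/2\}\ge W_j/W_{j-1}$. Multiplying over $j$ and keeping one term of $W_\ell$ gives

$$\sum_{j=1}^\ell L_j(g_{j-1})\le\sum_{j=1}^\ell L_j(f_i)+2\log(1/\pi_i).$$

By Theorem 3.1(c), $\mathrm E\{L_j(f)-L_j(p)\}=\|f-p\|_\mu^2$ for every fixed $f$, and $g_{j-1}$ is independent of the $j$th sample. Take expectations, divide by $\ell$ and use convexity of $\|\cdot\|_\mu^2$. The maximum in (2.4) cannot increase the error, because $p\ge1/(1+K)$ on $[0,\tau]$. □

**Lemma 4.2.** *Put $\psi=1-Yb(Y,\widehat p)$ and $\varphi=\{b(Y,\widehat p)-b(Y,p)\}^2\,Y\{1+(Y-1)p\}$. Then*

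$$\mathrm E\{\widehat A(t)-\widetilde A(t)\}^2\le16\{1+\alpha(t)\}\int_0^t\mathrm E\psi^2\Big(1\wedge\frac2{\ell h}\Big)d\alpha+2\int_0^t\mathrm E\varphi\,d\alpha.\tag{4.1}$$

*We always have*

$$0\le\psi\le1,\qquad\varphi\le\min\{1,\ (1+c)(\widehat p-p)^2\}.\tag{4.2}$$

*If $K<\infty$, then wherever $c\le K$,*

$$\psi\le\frac{1+K}{1+Y},\qquad\varphi\le\frac{4(1+K)^3}{(1+Y)^2}(\widehat p-p)^2.\tag{4.3}$$

**Proof.** Subtracting (2.2) from (2.5) gives

$$\widehat A(t)-\widetilde A(t)=\int_0^t\psi\,d(\widehat\alpha-\alpha)+\int_0^t\{b(Y,\widehat p)-b(Y,p)\}\,dM.$$

The three objects $\widehat\alpha$, $\widehat p$ and $\underline Z_{m+1}$ are independent. For the first integral, condition on $(\widehat p,\underline Z_{m+1})$ and apply Theorem 3.1(a) and Lemma 3.1. For the second, condition on $\widehat p$ and apply Theorem 3.1(b). This proves (4.1).

If $Y=0$, then $\psi=1$ and $\varphi=0$. If $Y\ge1$, then $\varphi\le1$ because both values of $b$ lie in $[0,1/Y]$, and

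$$\psi=\frac{1-\widehat p}{1+(Y-1)\widehat p},\qquad \varphi=\frac{Y(\widehat p-p)^2}{\{1+(Y-1)\widehat p\}^2\{1+(Y-1)p\}}.$$

The inequality $1+(Y-1)u\ge\max\{1,Yu\}$ now gives (4.2) and the second bound in (4.3). The first bound in (4.3) follows from $\psi\le K/(K+Y)$. □

**Remark 4.1.** The independence of $\psi$ and $\widehat\alpha$ matters here. Lemma 4.1(a) of Hong, Kim and Jung (2001) bounds the corresponding integral by $|\widehat\alpha(t)-\alpha(t)|$, but the argument given there yields only the total variation of $\widehat\alpha-\alpha$. We do not use that lemma.

**Proof of Theorem 4.1.** (a) Here $\ell\to\infty$. The step functions in the list approximate $p$ in $L^2(\mu)$, so Lemma 4.1 gives $\mathrm E\|\widehat p-p\|_\mu^2\to0$.

Fix $t\le\tau$ with $h(t)>0$. The first term of (4.1) tends to zero. By (4.2), for every $a>0$,

$$\int_0^t\mathrm E\varphi\,d\alpha\le\int_0^tI(c>a)\,d\alpha+\frac{1+a}{h(t)^2}\,\mathrm E\|\widehat p-p\|_\mu^2.$$

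Letting $m\to\infty$ and then $a\to\infty$ shows that the second term also tends to zero, whatever the values of $n$. The right side of (4.1) is at most $18\alpha(t)+16\alpha(t)^2$, which is $w$-integrable. Dominated convergence gives $R_m\to0$.

(b) Here $d\to\infty$. Let $\varepsilon_v=\mathrm E\|B_v-A\|^2$ be the Bayes risk of the Nelson–Aalen estimator based on $v$ observations. Apply Lemma 3.1 given $A$. If $G[t,\infty]>0$, then $u(s)>0$ for $A$-almost all $s\le t$. Dominated convergence, with bound $8\{A(t)+A(t)^2\}$, shows that $\varepsilon_v$ is finite and tends to zero. If $n>d$, then $R_m\le\varepsilon_n\le\sup_{v>d}\varepsilon_v$.

Let $n\le d$ and put $\xi_j=A_j-B_{j,n}$. Then

$$\check A-\widetilde A=\mathrm{Av}(B_{j,d}-A_j)+\{\mathrm{Av}\,\xi_j-\mathrm E(\xi_{m+1}\mid\zeta_{m+1})\}.$$

For any $L^2(w)$-valued $\xi'_j$ such that the pairs $(\zeta_j,\xi'_j)$ are iid, convexity and conditioning on the cells give

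$$\mathrm E\|\mathrm{Av}\,\xi'_j\|^2\le\sum_{\text{cells }E}\mathrm P(\zeta\in E)\,\mathrm E(\|\xi'\|^2\mid\zeta\in E)=\mathrm E\|\xi'\|^2.\tag{4.4}$$

Thus $R_m^{1/2}\le\varepsilon_d^{1/2}+e(n,d)$, where $e(n,d)$ is the root mean square norm of the term in braces, and $e(n,d)\le2\varepsilon_n^{1/2}$.

We claim that $e(n,d)\to0$ as $d\to\infty$ for fixed $n$. By (4.4) and truncation, it suffices to prove this with $\xi$ replaced by a bounded variable, say $\|\xi\|\le1$. Let $\bar\xi_d$ be the conditional mean of $\xi_{m+1}$ given the cell of $\zeta_{m+1}$. If that cell contains $W$ selected samples, the conditional mean of $\|\mathrm{Av}\,\xi_j-\bar\xi_d\|^2$ is at most $1/(W\vee1)$. By Lemma 2.1,

$$\mathrm E\|\mathrm{Av}\,\xi_j-\bar\xi_d\|^2\le2(2+\log d)^n/d\to0.$$

Also $\bar\xi_d\to\mathrm E(\xi_{m+1}\mid\zeta_{m+1})$ in mean square, by martingale convergence. This proves the claim. Together with $e(n,d)\le2\varepsilon_n^{1/2}$, it gives $\max_{n\le d}e(n,d)\to0$, and hence $R_m\to0$.

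(c) Choose $j_0$ such that $n_j\le\bar n$ for $j>j_0$. Suppose that priors $Q_0,Q_1$ have the following properties.

1. They give the same law to a sample of size at most $\bar n$.
2. Their laws for a sample of any size are not mutually singular.
3. Their Bayes estimators for size $\bar n$ satisfy $\mathrm E\|\widetilde A^0-\widetilde A^1\|^2>0$.

Let $a>0$ be the total mass of the minimum of the two laws of $(\underline Z_1,\dots,\underline Z_{j_0})$. For the infinitely many $m\ge j_0$ with $n_{m+1}=\bar n$, (2.1) shows that the two regrets of any estimator sum to at least $\frac a2\mathrm E\|\widetilde A^0-\widetilde A^1\|^2$. It remains to exhibit such priors.

Take $t_0>0$ with $w[t_0,\infty)>0$, so that $G[t_0,\infty]>0$. Since $w$ is finite, there is an absolutely continuous, strictly increasing, unbounded $\alpha$ with $\alpha(0)=0$ and $\|\alpha\|<\infty$.

If $\bar n=1$, take $Q_i=\mathrm{beta}\{k_ie^{-\alpha},\alpha\}$ with $k_0\ne k_1$. Property 1 is Theorem 3.1(a). Under either prior the lifetimes are all distinct with positive probability, and given this event they are iid with chr $\alpha$ (Blackwell and MacQueen, 1973). This gives property 2. By (2.2) and Theorem 3.1(b),

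$$\mathrm E\{\widetilde A^0(t)-\widetilde A^1(t)\}^2=\int_0^t(p_0-p_1)^2h\,d\alpha>0\qquad(t\ge t_0),$$

where $p_i=1/(1+k_ie^{-\alpha})$. This gives property 3.

For general $\bar n<\infty$, take $A(t)=\alpha(t)+\xi I(t\ge t_0)$, where $\xi$ has density $1\pm P/2$ on $(0,1)$. Here $P$ is the Legendre polynomial of degree $\bar n+1$ on that interval, with $|P|\le1$. Given $\xi$, the law of $v$ observations is a polynomial in $\xi$ of degree at most $v$, so property 1 holds. Property 2 holds because both densities are positive. With positive probability all $\bar n$ failures are observed at $t_0$. The posterior mean of $\xi$ is then $\mathrm E\xi^{\bar n+1}/\mathrm E\xi^{\bar n}$, which differs under the two priors. This gives property 3. □

## 5. MINIMAX REGRET

Let $\tau<\infty$, $0<\eta<1$ and $0<c_0<K<\infty$. For $\beta>0$ and $L>c_0$, let $\mathcal H(\beta,L)$ consist of the nonnegative functions on $[0,\tau]$ whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, the last of them being Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. We consider three classes of triples $(c,\alpha,G)$, each with a rate $a_m$.

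| Class | Definition | $a_m$ |
|---|---|---|
| $\Theta$ | (A2) holds, $h(\tau)\ge\eta$, and $c_0\le c\le K$ on $[0,\tau]$ | $1$ |
| $\Theta_\beta$ | members of $\Theta$ with $c\in\mathcal H(\beta,L)$ on $[0,\tau]$ | $m^{-2\beta/(2\beta+1)}$ |
| $\Theta_{\rm Dir}$ | members of $\Theta$ with $c=ke^{-\alpha}$ for some $k$ | $m^{-1}$ |

The class $\mathcal H(\beta,L)$ contains a uniform $\epsilon$-net whose cardinality has logarithm $O(\epsilon^{-1/\beta})$ (Kolmogorov and Tikhomirov, 1959). For $\epsilon=2^{-v}$, $v\ge1$, we include in the list of candidates the function $1/(1+c')$ for each $c'$ in this net, extended by zero beyond $\tau$. Its weight is proportional to $2^{-v}$ divided by the size of the net. One list can serve any countable set of pairs $(\beta,L)$.

The symbols $\lesssim$ and $\gtrsim$ hide constants depending only on $w,\eta,c_0,K,\beta,L$, the list with its weights, and the exponent $r$ below. In particular, the constants do not depend on $m$ or on any sample size.

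**Theorem 5.1.** (minimax regret) *Let $m\ge3$, $n_1,\dots,n_m\ge2$ and $n\ge1$. Let $\Theta'$ be any of the three classes, with rate $a_m$.*

*(a) If $0\le r\le2$ and $r<c_0$, the estimator (2.5) satisfies*

$$\sup_{\Theta'}R_m(\widehat A)\lesssim n^{-r}a_m.$$

*If it is computed with $\infty$ in place of $K$, the bound holds with $r=0$.*

*(b) If $r=2$ or $r>c_0$, every estimator $A^*$ satisfies*

$$\sup_{\Theta'}R_m(A^*)\gtrsim n^{-r}a_m.$$

*This remains true if $A^*$ may use the paths of $A_1,\dots,A_m$ on $[0,\tau]$.*

**Corollary 5.1.** *Under the assumptions of Theorem 5.1, if $c_0>2$ the minimax regret over $\Theta'$ has exact order $n^{-2}a_m$. If $c_0\le2$, then for each $\epsilon>0$ it lies between constant multiples of $n^{-c_0-\epsilon}a_m$ and $n^{-c_0+\epsilon}a_m$. For bounded $n$ it has exact order $a_m$ in either case.*

The corollary is immediate from the theorem. For the proof of the theorem we need the accuracy of the candidate (2.3).

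**Lemma 5.1.** *On $\Theta_{\rm Dir}$, $\mathrm E\|f_0-p\|_\mu^2\lesssim1/\ell$.*

**Proof.** Put $S=e^{-\alpha}$ and $q=1/(1+k)$. Then $p=\phi(q,S)$ and $f_0=\phi(\widetilde q,\widetilde S)$, where $\phi(x,y)=x/\{x+(1-x)y\}$. Let $\Gamma=\sup_{[0,\tau]}|\widetilde S-S|$. Since $\Gamma\le\sup_{[0,\tau]}|\widetilde\alpha-\alpha|$, Lemma 3.1 gives $\mathrm E\Gamma^2\lesssim1/\ell$.

With sums over block 2, let $W=\sum V_j$, and let $v=\mathrm EV_j=\mu[0,\tau]$, which we may assume positive. Put

$$\xi_j=(1-q)U_jS(T_j)-q(V_j-U_j).$$

Because $(1-q)pS=q(1-p)$, Theorem 3.1(c) gives $\mathrm E\xi_j=0$. Also $|\xi_j|\le V_j$, so $\mathrm E(\xi_j\mid V_j)=0$. Conditioning on the $V_j$ and applying Lemma 2.1, we obtain

$$\mathrm E\Big\{\Big(\frac{\sum\xi_j}{W\vee1}\Big)^2+I(W=0)\Big\}\le\mathrm E\frac1{W\vee1}\le\frac2{\ell v}.\tag{5.1}$$

If $\Gamma\le\eta/2$ and $W\ge1$, the denominator of $\widetilde q$ is at least $\eta W/2$, and so

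$$|\widetilde q-q|\le\frac2\eta\Big(\frac{|\sum\xi_j|}W+\Gamma\Big).$$

On $[0,1]\times[\eta/2,1]$ both partial derivatives of $\phi$ are bounded in absolute value by $2/\eta$. In the remaining cases $|f_0-p|\le1\le I(W=0)+2\Gamma/\eta$. Hence in all cases

$$\sup_{[0,\tau]}|f_0-p|^2\lesssim\Big(\frac{\sum\xi_j}{W\vee1}\Big)^2+I(W=0)+\Gamma^2.$$

Multiply by $v\le1$, take expectations and use (5.1). □

**Proof of Theorem 5.1(a).** On $[0,\tau]$ we have $h\ge\eta$, $\alpha\le\log(1/\eta)$, $d\alpha\le\eta^{-2}d\mu$ and $Y\ge Y(\tau)$. Also $Y$ is independent of $\widehat p$. Therefore (4.1), (4.3) and Lemma 3.2(a) give

$$R_m(\widehat A)\lesssim n^{-r}\big\{\ell^{-1}+\mathrm E\|\widehat p-p\|_\mu^2\big\}.\tag{5.2}$$

For the estimator computed with $\infty$ in place of $K$, (4.2) gives (5.2) with $r=0$.

Since $\ell\ge m/5$, it remains to show that $\mathrm E\|\widehat p-p\|_\mu^2\lesssim a_m$. On $\Theta$ this is trivial. On $\Theta_{\rm Dir}$ it follows from Lemmas 4.1 and 5.1. On $\Theta_\beta$, the map $c\mapsto1/(1+c)$ is 1-Lipschitz, so Lemma 4.1 gives the bound $O(\epsilon^2+\epsilon^{-1/\beta}/\ell)$ for every $\epsilon=2^{-v}$. Take $\epsilon$ of order $\ell^{-\beta/(2\beta+1)}$. □

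**Proof of Theorem 5.1(b).** *Step 1: a family of priors.* Let $G$ be the point mass at $\tau$, and put $I=[\tau/4,\tau/2]$. Let $c_1=K$ if $r=2$, and $c_1=K\wedge r$ otherwise, so that $c_1>c_0$. For $\theta\in\{0,1\}^D$ define on $[0,\tau]$

$$c_\theta=c_*+\sigma\sum_{l=1}^D\theta_l\chi_l,\qquad d\alpha_\theta(s)=\frac{\gamma\,ds}{c_\theta(s)}.\tag{5.3}$$

Here $\gamma$ and $\sigma_0$ are small positive constants, and the other ingredients are as follows.

- For $\Theta_{\rm Dir}$, take $c_*(s)=c_0+\gamma(\tau-s)$, $D=1$, $\chi_1=1$ on $I_1=[0,\tau]$, and $\sigma=\sigma_0m^{-1/2}$. Then $dc_\theta=-c_\theta\,d\alpha_\theta$, so $c_\theta=c_\theta(0)e^{-\alpha_\theta}$.
- For $\Theta_\beta$ and $\Theta$, take $c_*=c_0$ and split $I$ into $D$ equal intervals $I_l$. Fix a nonzero $C^\infty$ function with values in $[0,1]$ and compact support in $(0,1)$, and let $\chi_l$ be this function rescaled to $I_l$. For $\Theta_\beta$ take $D=\lceil m^{1/(2\beta+1)}\rceil$ and $\sigma=\sigma_0D^{-\beta}$. For $\Theta$ take $D=m$ and $\sigma=\sigma_0$.

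If $\gamma$ and $\sigma_0$ are small enough, independently of $m$, then $c_0\le c_\theta\le c_1$ and every triple, suitably extended beyond $\tau$, belongs to $\Theta'$. In each case

$$\sigma^2\int_0^\tau\chi_l^2\,ds\lesssim\frac1m,\qquad\sigma^2\sum_l\int_I\chi_l^2\,ds\gtrsim a_m.\tag{5.4}$$

Since $c_\theta\,d\alpha_\theta=\gamma\,ds$ and the $\chi_l$ have disjoint supports, (1.3) gives $\widetilde A_\theta=\widetilde A_0-\sum_l\theta_l\Psi_l$, where

$$\Psi_l(t)=\int_0^t\frac{\sigma\chi_l\,(\gamma\,ds+dN)}{(c_*+Y)(c_*+\sigma\chi_l+Y)}.$$

Each $\Psi_l$ is nonnegative, nondecreasing, and a function of $\underline Z_{m+1}$ not involving $\theta$.

*Step 2: reduction to one coordinate.* Let $\theta$ be uniformly distributed. Let $\mathcal W$ consist of all $m+1$ samples together with the paths of $A_1,\dots,A_{m+1}$ on $[0,\tau]$. Given these paths, the law of the samples does not depend on $\theta$.

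Given $\theta$, the increments of the paths on $I_1,\dots,I_D$ and on the rest of $[0,\tau]$ are independent. The law of the $l$th piece depends only on $\theta_l$, and that of the rest is free of $\theta$. Hence $\theta_1,\dots,\theta_D$ are conditionally independent given $\mathcal W$. Put $\varpi_l=\mathrm P(\theta_l=1\mid\mathcal W)$. Since $A^*$ is a function of $\mathcal W$, (2.1) gives

$$\sup_{\Theta'}R_m(A^*)\ge\int\mathrm E\,\mathrm{Var}\{\widetilde A_\theta(t)\mid\mathcal W\}\,dw(t)\ge w[\tau/2,\tau]\sum_l\mathrm E\{\varpi_l(1-\varpi_l)\Psi_l(\tau/2)^2\}.\tag{5.5}$$

Note that $w[\tau/2,\tau]>0$ by the definition of $\tau$.

Fix $l$ and the other coordinates of $\theta$, and let $P_i$ be the law of $\mathcal W$ when $\theta_l=i$. Conditionally on the other coordinates, the $l$th expectation in (5.5) equals

$$\frac12\int\Psi_l(\tau/2)^2\frac{dP_0\,dP_1}{dP_0+dP_1}\ \ge\ \frac14\int\Psi_l(\tau/2)^2\,d(P_0\wedge P_1).\tag{5.6}$$

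*Step 3: comparison of $P_0$ and $P_1$.* The corresponding intensities on $[0,\tau]\times(0,1)$ satisfy

$$\nu_1=(1-x)^{\sigma\chi_l(s)}\nu_0,\qquad \nu_0\le\gamma x^{-1}(1-x)^{c_0-1}dx\,ds.$$

Use $1-(1-x)^a\le a|\log(1-x)|$, the first bound in (5.4), and the finiteness of $\int_0^1x^{-1}(1-x)^{c_0-1}|\log(1-x)|^i\,dx$ for $i=1,2$. This gives

$$\Lambda:=\int d(\nu_0-\nu_1)\lesssim1,\qquad \Lambda':=\int\big(\sqrt{d\nu_0}-\sqrt{d\nu_1}\big)^2\lesssim\frac1m.$$

Write $P_i=P_i'\times P_i''$, where the first factor describes the $m$ past components and the second the current one.

A Poisson process with intensity $\nu_0$ is the union of one with intensity $\nu_1$ and an independent one that is empty with probability $e^{-\Lambda}$. Thus $P_0''\ge e^{-\Lambda}P_1''$ as measures.

The likelihood ratio of the two Poisson laws is $e^{\Lambda}\prod_i(1-x_i)^{\sigma\chi_l(s_i)}$. By Campbell's formula their Hellinger affinity is $e^{-\Lambda'/2}$. Adjoining the samples does not change this affinity, so that of $P_0'$ and $P_1'$ is $e^{-m\Lambda'/2}$. By the Cauchy–Schwarz inequality, $P_0'\wedge P_1'$ has mass at least $e^{-m\Lambda'}/2\gtrsim1$.

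Now $P_0\wedge P_1\ge e^{-\Lambda}(P_0'\wedge P_1')\times P_1''$, and $\Psi_l$ depends only on the current component. Hence (5.6) is at least a constant times $\mathrm E_1\Psi_l(\tau/2)^2$, where $\mathrm E_1$ denotes expectation under $P_1$.

*Step 4: size of $\Psi_l$.* All contributions to $\Psi_l$ are nonnegative, so its square is at least the sum of its squared jumps in $I$. By Theorem 3.1(b),

$$\begin{aligned}
\mathrm E_1\Psi_l(\tau/2)^2&\ge\sigma^2\int_I\chi_l^2\,\mathrm E_1\frac{Y\{1+(Y-1)p\}}{(c_1+Y)^4}\,d\alpha_\theta\\
&\gtrsim\sigma^2\int_I\chi_l^2\,\mathrm E_1\{Y^{-2}I(Y\ge1)\}\,ds\\
&\gtrsim n^{-r}\sigma^2\int_I\chi_l^2\,ds.
\end{aligned}$$

The second line uses $1+(Y-1)p\ge Y/(1+c_1)$ and $d\alpha_\theta\ge\gamma\,ds/c_1$. The third uses Lemma 3.2(b), together with $\alpha_\theta\ge\gamma\tau/(4c_1)$ on $I$. Summing over $l$ in (5.5) and applying (5.4) completes the proof. □

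## 6. CONCLUDING REMARKS

The estimator (2.5) uses only two observations from each past sample. On the classes of Section 5, Theorem 5.1(b) shows that larger past samples, or even the past chr's on $[0,\tau]$, cannot improve the rate in $m$. When $c_0>2$ they cannot improve the rate in $n$ either.

The order $1/m$ familiar from Dirichlet priors with known total mass survives when the total mass and the censoring distribution are both unknown. It fails over Hölder classes of precision functions. Over the full class $\Theta$, every prior can be learned by Theorem 4.1(a), but for fixed $n$ the regret does not tend to zero uniformly.

The change of exponent at $c_0=2$ comes from large jumps of $A$. A single jump can reduce the risk set to one individual with probability of order $n^{-c}$, and after that the Bayes estimator depends heavily on the prior. For $c_0\le2$ we have not determined the factor of order $n^{o(1)}$ in the minimax regret. Two further questions remain open: whether the rate in $n$ can be attained without a known bound $K$, and what the rates are when $\alpha$ has jumps.

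## REFERENCES

Blackwell, D. and MacQueen, J. B. (1973). "Ferguson distributions via Pólya urn schemes," *The Annals of Statistics* **1**, 353-355.

Catoni, O. (2004). *Statistical Learning Theory and Stochastic Optimization,* Springer, Berlin.

Dempsey, W. and McCullagh, P. (2014). "Weak continuity of predictive distribution for Markov survival processes," arXiv:1411.5715.

Ferguson, T. S. (1973). "A Bayesian analysis of some nonparametric problems," *The Annals of Statistics* **1**, 209-230.

Fleming, T. R. and Harrington, D. P. (1991). *Counting Processes and Survival Analysis,* John Wiley, New York.

Hjort, N. L. (1990). "Nonparametric Bayes estimators based on beta processes in models for life history data," *The Annals of Statistics* **18**, 1259-1294.

Hong, J. C., Kim, Y. and Jung, I. (2001). "Empirical Bayes nonparametric estimation with beta processes based on censored observations," *Journal of the Korean Statistical Society* **30**, 481-498.

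Ignatiadis, N., Saha, S., Sun, D. L. and Muralidharan, O. (2023). "Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data," *Journal of the American Statistical Association* **118**, 987-999.

Johns, M. V. (1957). "Non-parametric empirical Bayes procedures," *The Annals of Mathematical Statistics* **28**, 649-669.

Juditsky, A., Rigollet, P. and Tsybakov, A. B. (2008). "Learning by mirror averaging," *The Annals of Statistics* **36**, 2183-2206.

Kingman, J. F. C. (1993). *Poisson Processes,* Oxford University Press, Oxford.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Matematicheskikh Nauk* **14**(2), 3-86.

Korwar, R. M. and Hollander, M. (1976). "Empirical Bayes estimation of a distribution function," *The Annals of Statistics* **4**, 581-588.

Krutchkoff, R. G. (1967). "A supplementary sample non-parametric empirical Bayes approach to some statistical decision problems," *Biometrika* **54**, 451-458.

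Marshall, A. W. and Olkin, I. (1967). "A multivariate exponential distribution," *Journal of the American Statistical Association* **62**, 30-44.

Phadia, E. G. (1980). "A note on empirical Bayes estimation of a distribution function based on censored data," *The Annals of Statistics* **8**, 226-229.

Polyanskiy, Y. and Wu, Y. (2021). "Sharp regret bounds for empirical Bayes and compound decision problems," arXiv:2109.03943.

Robbins, H. (1956). "An empirical Bayes approach to statistics," *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability* **1**, 157-163.

Stone, C. J. (1977). "Consistent nonparametric regression," *The Annals of Statistics* **5**, 595-620.

Susarla, V. and Van Ryzin, J. (1978). "Empirical Bayes estimation of a distribution (survival) function from right censored observations," *The Annals of Statistics* **6**, 740-754.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation,* Springer, New York.

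Yang, Y. (2000). "Mixing strategies for density estimation," *The Annals of Statistics* **28**, 75-87.

Zehnwirth, B. (1981). "A note on the asymptotic optimality of the empirical Bayes distribution function," *The Annals of Statistics* **9**, 221-224.
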